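# Composite Minimization Problems in Hadamard Spaces: A Sharp Threshold beyond Quasi-Pseudo-Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

We seek a minimizer of a proper lower semicontinuous convex function $f+g$ on a Hadamard space that is also a common fixed point of finitely many Lipschitz mappings $T_i$. We assume that such a point exists and that each $I-T_i$ is demiclosed at 0. Wan gave a Δ-convergent algorithm for mappings that satisfy $d^2(Tx,p)\le d^2(x,p)+k\,d^2(x,Tx)$ at their fixed points $p$ with $k=1$. We give Δ-convergent and strongly convergent algorithms for every $k\ge1$ with $(k-1)(\lambda-1)<2$, where $\lambda\ge1$ is a one-sided Lipschitz constant. This range is exact. If $(k-1)(\lambda-1)\ge2$, then no deterministic method based on evaluations of the mapping converges weakly to a fixed point for all such mappings of $\ell^2$.

**Keywords:** Hadamard Spaces, Composite Minimization, Common Fixed Points, Quasi-Pseudo-Contractive Mappings, Weak Minty Condition

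## 1. Introduction

A metric space $(X,d)$ is *geodesic* if any two points $x,y$ are the ends of an isometric copy of a real interval. We write $(1-t)x\oplus ty$ for the point of this segment at distance $t\,d(x,y)$ from $x$. A complete geodesic space is a *Hadamard space* if

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y)\tag{1}$$

for all $x,y,z\in X$ and $t\in[0,1]$. Hilbert spaces, hyperbolic spaces and complete $\mathbb R$-trees are examples. The role of the inner product is played by the quasilinearization of Berg and Nikolaev [1],

$$\langle\overrightarrow{xy},\overrightarrow{zw}\rangle=\tfrac12\left[d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\right],$$

which is at most $d(x,y)d(z,w)$.

Let $C\subset X$ be nonempty, closed and convex. Given convex functions $f,g$ on $C$ and mappings $T_1,\dots,T_m:C\to C$, we want a point of

$$\Gamma:=\operatorname*{argmin}_C(f+g)\cap\bigcap_{i=1}^mFix(T_i).\tag{2}$$

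Problems of this form were treated in Hadamard spaces by Cholamjiak, Abdou and Cho [2] for nonexpansive mappings, and by Ugwunnadi, Khan and Abbas [3] for a demicontractive mapping. In 2020, Wan [4] proved Δ-convergence for two Lipschitz quasi-pseudo-contractive mappings, using a step of Ishikawa type [5]. In 2021, Aremu *et al.* [6] proved strong convergence for a non-self mapping of the same kind. In the following terminology, all these results concern $k=1$.

**Definition 1.** Let $k\ge1$ and $1\le\lambda\le L$. A mapping $T:C\to C$ is of *type $(k,\lambda,L)$* if $Fix(T)\neq\varnothing$ and, for all $x,y\in C$ and $p\in Fix(T)$,

$$d(Tx,Ty)\le L\,d(x,y),\qquad\langle\overrightarrow{TxTy},\overrightarrow{xy}\rangle\le\lambda\,d^2(x,y),$$

$$d^2(Tx,p)\le d^2(x,p)+k\,d^2(x,Tx).\tag{3}$$

The type, and any mapping of that type, is *subcritical* if

$$(k-1)(\lambda-1)<2.\tag{4}$$

One may always take $\lambda=L$, so (4) holds whenever $k<(L+1)/(L-1)$. The quasi-pseudo-contractive mappings are those satisfying (3) with $k=1$, and the Lipschitz ones are all subcritical.

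**Example 1.** On the plane $\mathbb C$ let $Tz=\tau z$ with $\operatorname{Re}\tau>1$. The best constants are $L=|\tau|$, $\lambda=\operatorname{Re}\tau$ and $k=1+2(\lambda-1)/|\tau-1|^2$. Thus $T$ is never quasi-pseudo-contractive, but it is subcritical whenever $\tau$ is not real. The operator $(1-\xi)I+\xi T((1-\eta)I+\eta T)$ of [4] is multiplication by $1+\xi(\tau-1)(1+\eta\tau)$. For $\tau=2+\mathrm i$ this number has real part $1+\xi(1+\eta)$. Hence, with $f=g=0$, $T_1=I$, $T_2=T$ and $x_0\ne0$, the algorithm of [4] diverges for all choices of its parameters.

In a Hilbert space, (3) is the *weak Minty condition* $\langle Ax,x-p\rangle\ge-\rho\|Ax\|^2$ for $A=I-T$ and $\rho=(k-1)/2$. Diakonikolas, Daskalakis and Jordan [7] introduced it for $\ell$-Lipschitz operators $A$ on $\mathbb R^n$. The range $\rho\ell<1/2$ was reached by Pethick *et al.* [8] and, with one evaluation per step, by Böhm [9]. Fan, Li and Chen [10] passed $1/2$ with multi-step methods. The closest earlier result known to us is that of Alacaoglu, Kim and Wright [11]. They obtained residual estimates for $\rho\ell<1$ by under-relaxing a resolvent computed to increasing accuracy. See also [12] for exact resolvents. We borrow this idea. For $\lambda=L=1+\ell$, condition (4) is precisely $\rho\ell<1$.

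Assume that $f+g$ is proper and lower semicontinuous, that $\Gamma\ne\varnothing$, and that each $T_i$ is subcritical with $I-T_i$ demiclosed at 0. In every Hadamard space we prove the following.

- The algorithm of [4] Δ-converges once its Ishikawa step is replaced by a step of suitable fixed depth (Theorem 1).
- An algorithm with one evaluation of each $T_i$ per step Δ-converges in the whole range (4), with a residual estimate that does not depend on the space (Theorem 2).
- A single algorithm, which uses none of $k,\lambda,L$, Δ-converges for all subcritical types (Theorem 3).
- An anchored algorithm converges strongly without any compactness assumption (Theorem 4).

Theorem 5 shows that (4) is necessary. For every type that violates it, no deterministic method always converges in $\ell^2$, and even randomized methods need a number of evaluations exponential in the dimension in Euclidean spaces. In particular, the range $\rho\ell<1$ of [11] cannot be enlarged, even to $\rho\ell=1$. To our knowledge, the results for $k>1$ are new in Hadamard spaces, and Theorems 2, 3 and 5 are new in Hilbert spaces as well.

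## 2. Preliminaries and Lemmas

A bounded sequence $\{x_n\}$ in a Hadamard space has an *asymptotic center*, the unique minimizer of $z\mapsto\limsup_n d(x_n,z)$. The sequence *Δ-converges* to $x$ if all its subsequences have asymptotic center $x$. In a Hilbert space this is weak convergence.

We call $I-T$ *demiclosed at* 0 if $Tx=x$ whenever $\{x_n\}$ Δ-converges to $x$ and $d(x_n,Tx_n)\to0$. We call $T$ *demi-compact* if every bounded sequence with $d(x_n,Tx_n)\to0$ has a strongly convergent subsequence.

**Lemma 1.** [13] [14] *In a Hadamard space:*

(i) $d((1-t)x\oplus ty,(1-t)z\oplus tw)\le(1-t)d(x,z)+t\,d(y,w)$;

(ii) *every bounded sequence has a Δ-convergent subsequence, and a closed convex set contains the Δ-limits of its sequences;*

(iii) *if $T:C\to C$ is nonexpansive, then $I-T$ is demiclosed at* 0.

**Lemma 2.** [14] [15] *Let $h:C\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $r>0$. For each $x\in C$ the function $h+d^2(x,\cdot)/(2r)$ has a unique minimizer $Jx$ in $C$. The mapping $J$ is nonexpansive, and*

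$$2r\,(h(Jx)-h(y))\le d^2(x,y)-d^2(Jx,y)-d^2(x,Jx),\qquad y\in C.\tag{5}$$

*Consequently $Fix(J)=\operatorname{argmin}h$, and*

$$d^2(Jx,p)\le d^2(x,p)-d^2(x,Jx),\qquad p\in Fix(J).\tag{6}$$

**Remark 1.** For $h=f+g$, inequality (5) is the inequality that defines the operator $T_r$ of [4]. So this classical lemma already makes the compactness condition $(A_4)$ of [4] unnecessary when $h$ is lower semicontinuous. We use lower semicontinuity only for the existence of $J$. Some such assumption is implicit in [4]: if $C=[0,1]$, $h(0)=1$ and $h(x)=x$ for $x>0$, then $(A_4)$ holds but $J0$ does not exist.

**Lemma 3.** *Let $T$ be of type $(k,\lambda,L)$, let $t\in(0,1]$, and put $S=(1-t)I\oplus tT$. Then $Fix(S)=Fix(T)$, the mapping $S$ satisfies* (3) *with constant $k_t$, and $S$ is $L_t$-Lipschitz, where*

$$k_t=1+\frac{k-1}t,\qquad L_t=\sqrt{(1+t(\lambda-1))^2+t^2(L^2-\lambda^2)}\le1+t(\lambda-1)+\frac{t^2L^2}2 .$$

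*Proof.* We have $d(x,Sx)=t\,d(x,Tx)$. By (1) and (3),

$$d^2(Sx,p)\le d^2(x,p)+t(k-1+t)d^2(x,Tx)=d^2(x,p)+k_t\,d^2(x,Sx).$$

Applying (1) first to $Sx$ and then to $Sy$ gives

$$d^2(Sx,Sy)\le(1-t)^2d^2(x,y)+2t(1-t)\langle\overrightarrow{TxTy},\overrightarrow{xy}\rangle+t^2d^2(Tx,Ty)\le L_t^2\,d^2(x,y).\qquad\square$$

If (4) holds, then $(k_t-1)(L_t-1)\le(k-1)(\lambda-1+tL^2/2)<2$ for small $t$. Hence there are pairs $(t,\eta)$ with

$$\frac{k_t-1}{k_t+1}<\eta<\frac1{L_t}.$$

We call such a pair *admissible* and attach to it the numbers

$$\kappa=k_t,\qquad q=\eta L_t,\qquad\sigma=1+\eta-\kappa(1-\eta).\tag{7}$$

They satisfy $\kappa\ge1$, $0<\eta\le q<1$ and $0<\sigma<2$.

**Lemma 4.** *Let $T$ be subcritical, let $(t,\eta)$ be admissible, and put $S=(1-t)I\oplus tT$. Choose $\xi\in(0,1)$ and an integer $N\ge1$ with*

$$\theta:=\sigma-\xi-12\kappa(N+1)q^N>0.$$

*For $x\in C$ define*

$$y_0=x,\qquad y_{j+1}=(1-\eta)x\oplus\eta Sy_j,\qquad Kx=(1-\xi)x\oplus\xi Sy_N.\tag{8}$$

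*Then, with $c=\xi\theta t^2/4$ and $M=2/(1-q)$, all $x\in C$ and $p\in Fix(T)$ satisfy*

$$d^2(Kx,p)\le d^2(x,p)-c\,d^2(x,Tx),\qquad d(x,Kx)\le M\,d(x,Tx).\tag{9}$$

*Moreover, $Fix(T)=Fix(K)$ is closed and convex.*

*Proof.* By Lemma 1 (i), the mapping $v\mapsto(1-\eta)x\oplus\eta Sv$ is a $q$-contraction of $C$. Let $y$ be its fixed point, and put $s=d(x,Sy)$ and $s_j=d(x,Sy_j)$. Then $d(x,y)=\eta s$ and $d(y,Sy)=(1-\eta)s$. Therefore $d(y_j,y)\le q^j\eta s$ and $d(Sy_j,Sy)\le q^{j+1}s$, so that

$$|s_j-s|\le q^{j+1}s,\qquad d(y_j,Sy_j)\le(1-\eta+2q^{j+1})s.\tag{10}$$

Let $a_j=d^2(Sy_j,p)-d^2(x,p)$. For $j\ge1$, Lemma 3, (1) and (10) give

$$\begin{aligned}a_j&\le\eta a_{j-1}-\eta(1-\eta)s_{j-1}^2+\kappa\,d^2(y_j,Sy_j)\\&\le\eta a_{j-1}-\eta(1-\eta)(1-2q^j)s^2+\kappa\left((1-\eta)^2+8q^j\right)s^2\\&\le\eta a_{j-1}+(1-\eta)(1-\sigma)s^2+10\kappa q^js^2.\end{aligned}$$

Thus $b_j=a_j-(1-\sigma)s^2$ satisfies $b_j\le\eta b_{j-1}+10\kappa q^js^2$. Also $b_0\le\kappa s_0^2+s^2\le10\kappa s^2$. Since $\eta\le q$, we obtain $b_N\le10\kappa(N+1)q^Ns^2$. By (1) and (10),

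$$d^2(Kx,p)-d^2(x,p)\le\xi a_N-\xi(1-\xi)(1-2q^{N+1})s^2\le-\xi\theta s^2.$$

Inequality (10) also gives $(1-q)s\le s_0=t\,d(x,Tx)\le2s$ and $d(x,Kx)\le2s$. This proves (9).

It follows from (9) that $Fix(K)=Fix(T)$, and this set is closed because $T$ is continuous. If $z$ lies on the segment between fixed points $p$ and $p'$, then $d(Kz,p)\le d(z,p)$ and $d(Kz,p')\le d(z,p')$. By (1), this forces $Kz=z$. □

**Remark 2.** For $k=1$ one may instead take $t=N=1$ and $0<\xi<\eta<1/(1+\sqrt{1+L^2})$. Then (8) is the operator of [4], and the computation in [4, Lemma 3] gives our estimates (9) with $c=\xi\eta(1-2\eta-\eta^2L^2)$ and $M=1+L$.

The next construction does not use the type of $T$. Given $n\ge1$ and $x\in C$, let $S=(1-\frac1n)I\oplus\frac1nT$. For $j=1,2,\dots,n^2$ in turn, put

$$\eta=1-\frac j{n^2},\qquad\Phi v=(1-\eta)x\oplus\eta Sv,\qquad y=\Phi^{n^2}x,$$

and stop at the first $j$ for which $d(y,\Phi y)\le n^{-5}d(x,Tx)$. The value $j=n^2$ always passes this test. With the accepted point $y$, define

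$$U_nx=\left(1-\tfrac1n\right)x\oplus\tfrac1nSy.\tag{11}$$

**Lemma 5.** *If $T$ is subcritical, there are $c,M,n_0>0$ such that, for all $n\ge n_0$, $x\in C$ and $p\in Fix(T)$,*

$$d^2(U_nx,p)\le\Big(1+\frac M{n^2}\Big)d^2(x,p)-\frac cn\,d^2(x,Tx),\qquad d(x,U_nx)\le\frac Mn\,d(x,p).$$

*Proof.* All constants below, and the meaning of "large $n$", depend only on the type. By (4) we can choose $\mu>\lambda-1$ with $\delta:=2-(k-1)\mu>0$. Put $\beta=(\mu-\lambda+1)/2$.

For $j=\lfloor\mu n\rfloor$ and large $n$, Lemma 3 shows that $\Phi$ has Lipschitz constant at most $1-\beta/n$. Then $d(y,\Phi y)\le\exp(-\beta n)\,d(x,Tx)$, so this $j$ passes the test. Hence the accepted $\eta$ satisfies

$$n^{-2}\le1-\eta\le\mu/n.\tag{12}$$

For the accepted $\eta$ and $y$, write $D=d(x,p)$, $s=d(x,Sy)$, $e=d(y,\Phi y)$ and $\kappa=1+n(k-1)$. Then $e\le n^{-5}(1+L)D$ and $d(\Phi y,p)\le D+s$. Lemma 3 and (1) give

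$$d^2(Sy,p)\le(d(\Phi y,p)+e)^2+\kappa((1-\eta)s+e)^2,$$

$$d^2(\Phi y,p)\le(1-\eta)D^2+\eta\,d^2(Sy,p)-\eta(1-\eta)s^2.$$

Combining these and dividing by $1-\eta$, we get

$$d^2(Sy,p)\le D^2+(\kappa(1-\eta)-\eta)s^2+\frac{2e(D+s)+2\kappa se+(\kappa+1)e^2}{1-\eta}.$$

By (12), the fraction is at most $M_1n^{-2}(D^2+s^2)$ for a constant $M_1$, and $\kappa(1-\eta)-\eta\le1-\delta+2\mu/n$. So for large $n$,

$$d^2(Sy,p)\le(1+M_1n^{-2})D^2+(1-\delta/2)s^2.\tag{13}$$

The left side is at least $(s-D)^2$. Hence $\frac\delta2s^2\le2sD+M_1D^2$, and $s$ is bounded by a constant multiple of $D$. Since $d(x,U_nx)=s/n$, the second assertion follows.

By (1) and (13),

$$d^2(U_nx,p)\le(1+M_1n^{-2})D^2-\frac1n\Big(\frac\delta2-\frac1n\Big)s^2.$$

Finally, for large $n$,

$$\begin{aligned}d(x,Tx)&\le n\,d(y,Sy)+(1+L)d(x,y)\\&\le n((1-\eta)s+e)+(1+L)(s+e)\le(\mu+1+L)s+\tfrac12d(x,Tx).\end{aligned}$$

The last two displays prove the first assertion. □

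## 3. Δ-Convergence Theorems

The following assumptions are in force in Sections 3 and 4.

(H1) $C$ is a nonempty closed convex subset of a Hadamard space $X$.

(H2) $f+g:C\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $J$ is its resolvent from Lemma 2 for some $r>0$.

(H3) For $i=1,\dots,m$, the mapping $T_i:C\to C$ is subcritical and $I-T_i$ is demiclosed at 0. The types may differ.

(H4) The set $\Gamma$ in (2) is nonempty.

We measure progress by the residual

$$R(x)=d(x,Jx)+\sum_{i=1}^md(x,T_ix).$$

It is a Lipschitz function whose zero set is $\Gamma$.

**Lemma 6.** *Let $\{x_n\}\subset C$ be bounded with $R(x_n)\to0$. Then all its Δ-cluster points lie in $\Gamma$. If in addition $\lim_nd(x_n,p)$ exists for every $p\in\Gamma$, then $\{x_n\}$ Δ-converges to a point of $\Gamma$.*

*Proof.* The first claim follows from (H3) and Lemma 1. The second is Opial's argument. Two distinct Δ-cluster points $p,p'$ would give $\lim d(x_n,p)<\lim d(x_n,p')<\lim d(x_n,p)$. So there is exactly one, say $p$. Any subsequence $\{v_n\}$ has a further subsequence that Δ-converges to $p$. Hence $\limsup d(v_n,z)>\lim d(v_n,p)$ for all $z\ne p$. □

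**Theorem 1.** *Assume* (H1)–(H4). *Let $K_i$ be built from $T_i$ as in Lemma 4, or as in Remark 2 if $T_i$ is quasi-pseudo-contractive. Let $0<a\le\alpha_n^i\le1$. For $x_0\in C$ define*

$$\begin{cases}z_n^0=Jx_n,\\z_n^i=(1-\alpha_n^i)x_n\oplus\alpha_n^iK_iz_n^{i-1},\quad i=1,\dots,m,\\x_{n+1}=z_n^m.\end{cases}\tag{14}$$

*Then $\{x_n\}$ Δ-converges to a point of $\Gamma$.*

*Proof.* **Step 1.** We estimate one iteration. Choose $c\le1$ and $M\ge1$ such that (9) holds for all $K_i$. Fix $n$ and $p\in\Gamma$, and put $\rho_0=d(x_n,Jx_n)$ and $\rho_i=d(z_n^{i-1},T_iz_n^{i-1})$. Induction on $i$, using (1), (6) and (9), gives

$$d^2(z_n^i,p)\le d^2(x_n,p)-ca^i\sum_{j=0}^i\rho_j^2,\qquad d(z_n^i,x_n)\le M\sum_{j=0}^i\rho_j.$$

If $L$ is a common Lipschitz constant of the $T_i$, it follows that

$$|\rho_i-d(x_n,T_ix_n)|\le(1+L)M\sum_{j<i}\rho_j.$$

Hence each of $\sum_j\rho_j$ and $R(x_n)$ is bounded by a constant multiple of the other. So there are $c',M'>0$, independent of $n$, $x_n$ and $p$, with

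$$d^2(x_{n+1},p)\le d^2(x_n,p)-c'R(x_n)^2,\qquad d(x_n,x_{n+1})\le M'R(x_n).\tag{15}$$

**Step 2.** By (15), $\{d(x_n,p)\}$ is nonincreasing for every $p\in\Gamma$, and $R(x_n)\to0$. Lemma 6 applies. □

For $m=2$ and the operators of Remark 2, scheme (14) is the algorithm of [4, Theorem 1].

The depth $N$ in Lemma 4 grows as the type approaches the threshold. We can avoid the inner loop by carrying its variable over from one iteration to the next, as in the methods of Popov [16] and Böhm [9].

For each $i$ fix an admissible pair $(t_i,\eta_i)$ for $T_i$, with numbers $\kappa_i,q_i,\sigma_i$ as in (7). Put $S_i=(1-t_i)I\oplus t_iT_i$ and

$$q=\max_iq_i,\qquad\sigma=\min_i\sigma_i,\qquad B=\max_i\Big(\frac{4\kappa_i^2}\sigma+\frac{\kappa_i}{1-\eta_i}\Big).$$

**Theorem 2.** *Assume* (H1)–(H4), *and let*

$$0<\xi\le\frac{\sigma(1-q)^2}{8m(m+1)B}.\tag{16}$$

*For $x_0=y_0^1=\dots=y_0^m\in C$ define*

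$$\begin{cases}z_n^0=Jx_n,\\z_n^i=(1-\xi)z_n^{i-1}\oplus\xi S_iy_n^i,&i=1,\dots,m,\\y_{n+1}^i=(1-\eta_i)z_n^{i-1}\oplus\eta_iS_iy_n^i,&i=1,\dots,m,\\x_{n+1}=z_n^m.\end{cases}\tag{17}$$

*Then $\{x_n\}$ Δ-converges to a point of $\Gamma$, and*

$$\sum_{n=0}^\infty R(x_n)^2\le M\,d^2(x_0,\Gamma),\tag{18}$$

*where $M$ depends only on $m$, the types, and the parameters $t_i,\eta_i,\xi$. In particular, for each $\varepsilon>0$ there is $n\le M\,d^2(x_0,\Gamma)/\varepsilon^2$ with $R(x_n)<\varepsilon$.*

*Proof.* Fix $p\in\Gamma$. Put $s_{n,0}=d(x_n,Jx_n)$, $s_{n,i}=d(z_n^{i-1},S_iy_n^i)$ and $e_{n,i}=d(y_n^i,y_{n+1}^i)$. Define

$$V_n=\frac{d^2(x_n,p)}\xi+\sum_{i=1}^m\frac{d^2(y_n^i,p)}{1-\eta_i},\qquad G_n=\frac{s_{n,0}^2}\xi+\sum_{i=1}^ms_{n,i}^2,\qquad E_n=\sum_{i=1}^me_{n,i}^2.$$

**Step 1.** We show that

$$V_{n+1}\le V_n-\frac\sigma2G_n+BE_n.\tag{19}$$

Fix $n$ and $i\ge1$, and drop these indices from $s,e,\eta,\kappa$. Write $Z=d^2(z_n^{i-1},p)$, $Y=d^2(y_n^i,p)$ and $W=d^2(S_iy_n^i,p)$. By (1),

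$$\frac{d^2(z_n^i,p)-Z}\xi\le W-Z-(1-\xi)s^2,\qquad\frac{d^2(y_{n+1}^i,p)-Y}{1-\eta}\le Z+\frac{\eta W-Y}{1-\eta}-\eta s^2.$$

The right sides add up to $(W-Y)/(1-\eta)-(1+\eta-\xi)s^2$. Since

$$d(y_n^i,S_iy_n^i)\le(1-\eta)s+e,\tag{20}$$

Lemma 3 gives $W-Y\le\kappa((1-\eta)s+e)^2$. So the sum is at most

$$-(\sigma_i-\xi)s^2+2\kappa se+\frac\kappa{1-\eta}e^2\le-\frac\sigma2s^2+Be^2.$$

Here we used $\xi\le\sigma/4$ and $2\kappa se\le\frac\sigma4s^2+\frac{4\kappa^2}\sigma e^2$. Now sum over $i$, and add (6) at $x_n$ divided by $\xi$. As $\sigma<2$, this gives (19).

**Step 2.** We bound the errors $E_n$. By Lemma 1 (i),

$$e_{n+1,i}\le q\,e_{n,i}+d(z_n^{i-1},z_{n+1}^{i-1}).$$

The algorithm passes from $z_n^{i-1}$ to $z_{n+1}^{i-1}$ in $m+1$ moves. Their lengths are $\xi s_{n,j}$ for $j\ge i$, then $s_{n+1,0}$, then $\xi s_{n+1,j}$ for $1\le j<i$. Hence

$$d^2(z_n^{i-1},z_{n+1}^{i-1})\le(m+1)\xi\,(G_n+G_{n+1}).$$

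Using $(qe+b)^2\le qe^2+b^2/(1-q)$, we find

$$E_{n+1}\le qE_n+\frac{m(m+1)\xi}{1-q}(G_n+G_{n+1}).$$

Summation and (16) give, for every $l$,

$$\sum_{n=0}^lE_n\le\frac{E_0}{1-q}+\frac{2m(m+1)\xi}{(1-q)^2}\sum_{n=0}^lG_n\le\frac{E_0}{1-q}+\frac\sigma{4B}\sum_{n=0}^lG_n.\tag{21}$$

**Step 3.** We prove (18). By (19) and (21),

$$\frac\sigma4\sum_{n=0}^\infty G_n\le V_0+\frac{BE_0}{1-q}.$$

Let $L$ be a common Lipschitz constant of the $T_i$, with $L\ge1$. All points computed in iteration 0 lie within $L\,d(x_0,p)$ of $p$. Thus $V_0$, $E_0$, and hence $\sum_n(G_n+E_n)$, are bounded by constant multiples of $d^2(x_0,p)$. The triangle inequality and (20) give

$$d(x_n,y_n^i)\le\sum_{j=0}^ms_{n,j}+e_{n,i},\qquad t_i\,d(y_n^i,T_iy_n^i)\le s_{n,i}+e_{n,i}.\tag{22}$$

Since the $T_i$ are Lipschitz, $R(x_n)^2$ is bounded by a constant multiple of $G_n+E_n$. Taking the infimum over $p\in\Gamma$ proves (18).

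**Step 4.** By (19) and the summability of $\{E_n\}$, the sequence $\{V_n\}$ converges. In particular $\{x_n\}$ is bounded. By (22), $d(x_n,y_n^i)\to0$, so

$$V_n-\Big(\frac1\xi+\sum_{i=1}^m\frac1{1-\eta_i}\Big)d^2(x_n,p)\to0.$$

Therefore $\lim_nd(x_n,p)$ exists for each $p\in\Gamma$, and Lemma 6 applies. □

The proof bounds $\sum_nR(x_n)^2$ by $M\,d^2(x_0,p)$ using (3) only at the single point $p\in\Gamma$, as is customary for the weak Minty condition. This bound does not use demiclosedness.

The next algorithm needs no constants at all. The price is that iteration $n$ may use on the order of $n^4$ evaluations of each mapping.

**Theorem 3.** *Assume* (H1)–(H4), *and let $U_n^i$ be built from $T_i$ by* (11). *For $x_1\in C$ define*

$$\begin{cases}z_n^0=(1-\frac1n)x_n\oplus\frac1nJx_n,\\z_n^i=U_n^iz_n^{i-1},\quad i=1,\dots,m,\\x_{n+1}=z_n^m.\end{cases}\tag{23}$$

*Then $\{x_n\}$ Δ-converges to a point of $\Gamma$.*

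*Proof.* **Step 1.** Put $\rho_{n,0}=d(x_n,Jx_n)$ and $\rho_{n,i}=d(z_n^{i-1},T_iz_n^{i-1})$. By (1), (6) and Lemma 5, there are $c,M>0$ such that, for $p\in\Gamma$ and large $n$,

$$d^2(x_{n+1},p)\le(1+Mn^{-2})^md^2(x_n,p)-\frac cn\sum_{i=0}^m\rho_{n,i}^2.$$

Since $\sum n^{-2}<\infty$, the limit $\lim_nd(x_n,p)$ exists and $\sum_n\rho_{n,i}^2/n<\infty$ for each $i$. The second estimate of Lemma 5 now gives $d(z_n^i,x_n)=O(1/n)$. As $J$ and the $T_i$ are Lipschitz, there is $M'>0$ with

$$\sum_n\frac{R(x_n)^2}n<\infty,\qquad|R(x_{n+1})-R(x_n)|\le\frac{M'}n.$$

**Step 2.** Let $\varepsilon>0$. If $R(x_n)\ge2\varepsilon$, then $R(x_l)\ge\varepsilon$ for $n\le l\le(1+\varepsilon/M')n$. The tail of the series from $n$ on is then at least $\varepsilon^2\log(1+\varepsilon/M')$, which is impossible for large $n$. So $R(x_n)\to0$, and Lemma 6 applies. □

## 4. Strong Convergence Theorems

**Corollary 1.** *In Theorems* 1–3 *the convergence is strong if one of $J,T_1,\dots,T_m$ is demi-compact.*

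*Proof.* Since $R(x_n)\to0$, some subsequence converges strongly, necessarily to the Δ-limit $p$. In each of the three proofs we showed that $\lim_nd(x_n,p)$ exists, so this limit is 0. □

Compactness can be avoided by adding an anchor in the manner of Halpern [17]. Once (15) is available the argument is standard; compare [6] [18]. By Lemmas 2 and 4, $\Gamma$ is closed and convex, so every $v\in C$ has a unique nearest point $P_\Gamma v$ in $\Gamma$.

**Theorem 4.** *Under the assumptions of Theorem* 1, *let $W_n:C\to C$ be the mapping that performs iteration $n$ of* (14). *Let $v,x_0\in C$, and let $\gamma_n\in(0,1)$ satisfy $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Then the sequence*

$$x_{n+1}=\gamma_nv\oplus(1-\gamma_n)W_nx_n$$

*converges strongly to $P_\Gamma v$.*

*Proof.* Let $p=P_\Gamma v$. The estimates (15) hold for $W_n$ at every point of $C$. Hence $d(x_{n+1},p)\le\max\{d(v,p),d(x_n,p)\}$, and $\{x_n\}$ is bounded. Put

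$$a_n=d^2(x_n,p),\qquad b_n=d^2(v,p)-(1-\gamma_n)d^2(v,W_nx_n).$$

By (1) and (15),

$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n-c'(1-\gamma_n)R(x_n)^2.\tag{24}$$

Fix $\varepsilon>0$, and suppose that $b_n>\varepsilon$ and $R(x_n)\to0$ along a subsequence. Then $d(x_n,W_nx_n)\to0$ along it, so it eventually lies in a closed ball about $v$ of radius less than $d(v,p)$. By Lemmas 1 and 6 this ball meets $\Gamma$, which contradicts the choice of $p$.

Thus $R(x_n)$ is bounded away from 0 on the large indices with $b_n>\varepsilon$. Since $b_n\le d^2(v,p)$ and $\gamma_n\to0$, inequality (24) gives $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\varepsilon$ for all large $n$. As $\sum\gamma_n=\infty$, we conclude that $\limsup a_n\le\varepsilon$. □

## 5. Sharpness of the Threshold

It is enough to consider $f=g=0$, $m=1$ and $C=H$, a real Hilbert space.

A *deterministic method* evaluates $T$ at points $w_1,w_2,\dots\in H$, called *queries*, and returns points $x_1,x_2,\dots\in H$. The query $w_n$ is an arbitrary function of $Tw_1,\dots,Tw_{n-1}$, and $x_n$ is an arbitrary function of $Tw_1,\dots,Tw_n$. These functions may depend on $k,\lambda,L$. An algorithm with several evaluations per iteration fits this description if we repeat its iterates. A *randomized method* is a random choice of a deterministic one.

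**Theorem 5.** *Let $k\ge1$ and $1\le\lambda\le L$ satisfy $(k-1)(\lambda-1)\ge2$.*

(a) *For every deterministic method on $\ell^2$ there is a demi-compact mapping $T$ of type $(k,\lambda,L)$, with $I-T$ demiclosed at* 0, *for which $\{x_n\}$ does not converge weakly to a fixed point of $T$.*

(b) *Let $\nu,n\ge1$ be integers and let $0<\varepsilon<1/2$. For every randomized method on $\mathbb R^{\nu+1}$ there is a mapping $T$ of type $(k,\lambda,L)$, whose unique fixed point lies in the closed unit ball, such that $\|x_n-Tx_n\|<(\lambda-1)\varepsilon$ has probability at most $(n+1)(2\varepsilon)^\nu$.*

*Proof.* **Step 1.** We define a family of mappings. Note that $\lambda>1$. Fix a unit vector $u\in H$. For a 1-Lipschitz function $\varphi:H\to[0,\infty)$ put

$$T_\varphi x=x+(\lambda-1)\max\{|\langle x,u\rangle|,\varphi(x)\}\,u.\tag{25}$$

This mapping is $\lambda$-Lipschitz, and its fixed points are the zeros of $\varphi$ in $u^\perp$. Let $p$ be such a point and let $s=\|x-T_\varphi x\|$. Then $s\ge(\lambda-1)\langle x-p,u\rangle$, so

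$$\|T_\varphi x-p\|^2=\|x-p\|^2+2s\langle x-p,u\rangle+s^2\le\|x-p\|^2+\Big(1+\frac2{\lambda-1}\Big)s^2.$$

Hence $T_\varphi$ is of type $(k,\lambda,L)$ as soon as it has a fixed point.

Call $\varphi$ *allowed* if it has a zero in $u^\perp$ and $\varphi\ge d(\cdot,P)$ for some nonempty compact set $P$. Then $T_\varphi$ is demi-compact. Since it is also continuous, $I-T_\varphi$ is demiclosed at 0.

**Step 2.** We prove (b). Let $P$ be a maximal subset of the closed unit ball of $u^\perp$ with mutual distances at least $2\varepsilon$. Comparing volumes gives $|P|\ge(2\varepsilon)^{-\nu}$. For $p\in P$ let $\varphi_p=\min\{\varepsilon,\|\cdot-p\|\}$.

The open balls $B(p,\varepsilon)$ are disjoint. Outside $B(p,\varepsilon)$, the mapping $T_{\varphi_p}$ moves every point by at least $(\lambda-1)\varepsilon$, and it agrees with the mapping $T_\varepsilon$ defined by the constant function $\varepsilon$.

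Run a deterministic method on $T_\varepsilon$. The points $w_1,\dots,w_n,x_n$ meet at most $n+1$ of the balls. For every other $p$, the method returns the same $x_n$ on $T_{\varphi_p}$ and misses the required accuracy. Averaging over $p\in P$ and over the random choice of the method proves (b).

**Step 3.** We turn to (a). Suppose that some deterministic method converges weakly to a fixed point of $T_\varphi$ for every allowed $\varphi$. Fix a unit vector $v\perp u$. We construct points $p_j\in u^\perp$ with $\langle p_j,v\rangle=(-1)^j$, numbers $0<\varepsilon_j\le2^{-j}$, and integers $n_2<n_3<\cdots$. We write

$$\varphi_j(x)=\min_{i\le j}\max\{\varepsilon_i,\|x-p_i\|\}.$$

Start with $p_1=-v$, $p_2=v$, $\varepsilon_1=\varepsilon_2=1/4$ and $n_2=0$.

Let $j\ge3$. Let $E$ be the span of $u$, $v$, $p_{j-2}$ and the first $n_{j-1}$ queries made on $T_{\varphi_{j-1}}$. Put

$$\Sigma=\{p_{j-2}+z:\ z\perp E,\ \|z\|=\varepsilon_{j-2}\},\qquad\psi_p=\min\{\varphi_{j-1},\|\cdot-p\|\}\quad(p\in\Sigma).$$

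Each $\psi_p$ is allowed, its only zero is $p$, and $\langle p,v\rangle=(-1)^j$. By orthogonality,

$$\|x-p\|\ge\max\{\varepsilon_{j-2},\|x-p_{j-2}\|\}\ge\varphi_{j-1}(x),\qquad x\in E,\ p\in\Sigma.\tag{26}$$

**Step 4.** We find $p_j\in\Sigma$ that is never queried in the run on $T_{\psi_{p_j}}$.

Take any $b_0\in\Sigma$ and put $E_0=E$. Suppose that $b_l\in\Sigma\setminus E_l$, where $E_l$ is spanned by $E$ and the first $l$ queries $w_1,\dots,w_l$ made on $T_{\psi_{b_l}}$. Let $w_{l+1}$ be the next query, and let $E_{l+1}=E_l+\mathbb Rw_{l+1}$.

If $b_l\notin E_{l+1}$, put $b_{l+1}=b_l$. Otherwise, rotate the nonzero component of $b_l$ in $E_l^\perp$ slightly towards a vector orthogonal to $E_{l+1}$. In both cases we obtain a point $b_{l+1}\notin E_{l+1}$ with $\|b_{l+1}-b_l\|\le2^{-l}$. It has the same projection on $E_l$ as $b_l$, and the same distance to every point of $E_l$. Hence $b_{l+1}\in\Sigma$. Replacing $b_l$ by $b_{l+1}$ does not change the first $l$ answers, so it does not change the first $l+1$ queries, and the induction continues.

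Let $p_j=\lim_lb_l\in\Sigma$. Then $\|w_l-p_j\|=\|w_l-b_l\|>0$ for every $l\ge1$. So the queries made on $T_{\psi_{p_j}}$ are $w_1,w_2,\dots$, and none of them equals $p_j$.

**Step 5.** We finish the construction. By assumption, the run on $T_{\psi_{p_j}}$ converges weakly to $p_j$. Choose $n_j>n_{j-1}$ such that, in this run,

$$(-1)^j\langle x_{n_j},v\rangle>\tfrac12.\tag{27}$$

Choose $0<\varepsilon_j\le2^{-j}$ smaller than all the distances $\|w_l-p_j\|$ with $l\le n_j$. Then $\varphi_j=\psi_{p_j}$ at these queries, so (27) also holds in the run on $T_{\varphi_j}$. By (26), $\varphi_j=\varphi_{j-1}$ on $E$. Hence the runs on $T_{\varphi_j}$ and $T_{\varphi_{j-1}}$ agree for the first $n_{j-1}$ evaluations.

**Step 6.** Let $\varphi=\inf_j\varphi_j$, a nonnegative 1-Lipschitz function. Since $\|p_j-p_{j-2}\|=\varepsilon_{j-2}$, the sequences $\{p_{2j}\}$ and $\{p_{2j+1}\}$ converge in $u^\perp$. Their limits are zeros of $\varphi$, because $\varphi(p_j)\le\varepsilon_j$. The closure $P$ of $\{p_j\}$ is compact, and $\varphi\ge d(\cdot,P)$. So $\varphi$ is allowed.

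By Step 5, for each $j\ge3$ the run on $T_\varphi$ agrees with the run on $T_{\varphi_j}$ for the first $n_j$ evaluations. It therefore satisfies (27) for all $j\ge3$ and does not converge weakly. This contradiction proves (a). □

**Remark 3.** For the mappings (25), the operator $A=I-T_\varphi$ is $\ell$-Lipschitz with $\ell=\lambda-1$. It satisfies the weak Minty condition with $\rho=1/\ell$ at all its zeros. Thus Theorem 5 (b) rules out dimension-free residual estimates at $\rho\ell=1$. The convexity in Lemma 4 fails at the same threshold: for any nonempty closed set $Z\subset u^\perp$, the choice $\varphi=d(\cdot,Z)$ gives $Fix(T_\varphi)=Z$.

## 6. Conclusion and Remarks

Fix a type $(k,\lambda,L)$. Consider the solvable problems (2) in Hadamard spaces in which $f+g$ is proper, convex and lower semicontinuous, and each $T_i$ has this type with $I-T_i$ demiclosed at 0. A deterministic method that uses $J$ and evaluations of the $T_i$, and Δ-converges to a solution of every such problem, exists if and only if $(k-1)(\lambda-1)<2$. As in [4], our algorithms use the resolvent of the sum $f+g$ and do not split it.

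We have not tried to optimize the constant in (18), which leaves the following open.

**Question.** For fixed $\lambda>1$ and $L$, how does the least worst-case number of evaluations needed to reach a given residual grow as $(k-1)(\lambda-1)$ increases to 2? Is the answer the same in Hilbert spaces and in general Hadamard spaces?

## References

[1] Berg, I.D. and Nikolaev, I.G. (2008) Quasilinearization and Curvature of Alexandrov Spaces. *Geometriae Dedicata*, **133**, 195-218.

[2] Cholamjiak, P., Abdou, A.A. and Cho, Y.J. (2015) Proximal Point Algorithms Involving Fixed Points of Nonexpansive Mappings in CAT(0) Spaces. *Fixed Point Theory and Applications*, **2015**, Article No. 227.

[3] Ugwunnadi, G.C., Khan, A.R. and Abbas, M. (2018) A Hybrid Proximal Point Algorithm for Finding Minimizers and Fixed Points in CAT(0) Spaces. *Journal of Fixed Point Theory and Applications*, **20**, Article No. 82.

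[4] Wan, L.L. (2020) Composite Minimization Problems in Hadamard Spaces. *Journal of Applied Mathematics and Physics*, **8**, 597-608.

[5] Ishikawa, S. (1974) Fixed Points by a New Iteration Method. *Proceedings of the American Mathematical Society*, **44**, 147-150.

[6] Aremu, K.O., Izuchukwu, C., Oyewole, O.K. and Mewomo, O.T. (2021) A Convergence Theorem for Approximating Minimization and Fixed Point Problems for Non-Self Mappings in Hadamard Spaces. *Revista de la Unión Matemática Argentina*, **62**, 305-325.

[7] Diakonikolas, J., Daskalakis, C. and Jordan, M.I. (2021) Efficient Methods for Structured Nonconvex-Nonconcave Min-Max Optimization. *International Conference on Artificial Intelligence and Statistics*.

[8] Pethick, T., Latafat, P., Patrinos, P., Fercoq, O. and Cevher, V. (2022) Escaping Limit Cycles: Global Convergence for Constrained Nonconvex-Nonconcave Minimax Problems. *International Conference on Learning Representations*.

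[9] Böhm, A. (2023) Solving Nonconvex-Nonconcave Min-Max Problems Exhibiting Weak Minty Solutions. *Transactions on Machine Learning Research*.

[10] Fan, Y., Li, Y. and Chen, B. (2024) Weaker MVI Condition: Extragradient Methods with Multi-Step Exploration. *International Conference on Learning Representations*.

[11] Alacaoglu, A., Kim, D. and Wright, S.J. (2024) Revisiting Inexact Fixed-Point Iterations for Min-Max Problems: Stochasticity and Structured Nonconvexity. *International Conference on Machine Learning*.

[12] Evens, B., Pas, P., Latafat, P. and Patrinos, P. (2023) Convergence of the Preconditioned Proximal Point Method and Douglas-Rachford Splitting in the Absence of Monotonicity. arXiv preprint.

[13] Kirk, W.A. and Panyanak, B. (2008) A Concept of Convergence in Geodesic Spaces. *Nonlinear Analysis*, **68**, 3689-3696.

[14] Bačák, M. (2014) *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter, Berlin.

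[15] Jost, J. (1995) Convex Functionals and Generalized Harmonic Maps into Spaces of Non Positive Curvature. *Commentarii Mathematici Helvetici*, **70**, 659-673.

[16] Popov, L.D. (1980) A Modification of the Arrow-Hurwicz Method for Search of Saddle Points. *Mathematical Notes*, **28**, 845-848.

[17] Halpern, B. (1967) Fixed Points of Nonexpanding Maps. *Bulletin of the American Mathematical Society*, **73**, 957-961.

[18] Khatibzadeh, H. and Mohebbi, V. (2016) On the Iterations of a Sequence of Strongly Quasi-Nonexpansive Mappings with Applications. arXiv:1611.02979.
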